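# Consistency Without Foresight: The Price of Releasing Marginals On-Line

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Barak, Chaudhuri, Dwork, Kale, McSherry and Talwar showed that a batch of differentially private marginals can be made to agree with a single non-negative contingency table while at most doubling the error. We ask what happens when the marginals are requested one at a time and a published answer cannot be revised.

Consistency then has a polynomial price, and we determine it. For $T$ marginals of any fixed order $j\ge2$, the optimal error under $(\epsilon,\delta)$-differential privacy is $T^{1-1/(2j)}/\epsilon$, up to logarithmic factors, when the number of attributes is unrestricted. In a batch it is about $\sqrt T/\epsilon$. Thus $n$ rows support about $n^{4/3}$ consistent two-way marginals on-line, against $n^2$ in a batch. The upper bound is attained by an efficient mechanism and holds against adaptive analysts. The lower bound is unconditional and uses only two rounds of queries, both fixed in advance.

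**Keywords:** Privacy, OLAP, contingency tables, on-line query release

## 1. INTRODUCTION

A statistical agency publishes tables from one census over several years. An OLAP user looks at one breakdown of a cube before choosing the next. In both cases new tables are expected to agree with old ones, which were released without knowing what would come next. We study the accuracy that this expectation costs.

### 1.1 On-Line Release of Marginals

A contingency table records how many rows of a database take each setting of $k$ binary attributes. A $j$-way marginal is its projection onto at most $j$ attributes. Released marginals are *consistent* if they are exactly the marginals of some non-negative table, which we call a *witness*.

Barak et al. [3] obtain consistency by perturbing all the requested marginals and moving to the nearest consistent answers. Since the true answers are candidates, the error at most doubles. With Gaussian noise, this gives error $\tilde O(\sqrt T/\epsilon)$ for $T$ marginals. But the projection may alter every answer, so it needs the whole list of queries first.

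Two other constructions in [3] need no such list. Noise in the Fourier domain keeps the error at $\tilde O(\sqrt T/\epsilon)$, but the table behind the answers may have negative entries. Raising the first Fourier coefficient, which pads the data with a uniform table, removes the negative entries. The padding used in [3, Section 4.3] is of order $T^2/\epsilon$, or $\tilde O(T^{3/2}/\epsilon)$ with Gaussian noise. So the on-line exponent lies between $1/2$ and $3/2$. We know of no published work that narrows this range.

### 1.2 A Formal Statement of the Results

An analyst asks $T$ marginals of order at most $j$, and each is answered before the next is asked. The analyst may choose each query in light of the earlier answers. Throughout, $j\ge 2$ is fixed and constants may depend on it.

#### 1.2.1 Privacy

**DEFINITION 1.** *A mechanism is $(\epsilon,\delta)$-differentially private if, for every analyst, all data tables $x,x'$ that differ by the presence of one row, and every set $\mathcal E$ of transcripts, $\Pr_x[\mathcal E]\le e^\epsilon\Pr_{x'}[\mathcal E]+\delta$.*

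We assume $0<\epsilon\le1$ and, except in Section 5.2, $0<\delta\le1/2$.

#### 1.2.2 Accuracy and Consistency

**DEFINITION 2.** *A mechanism has* consistent error $E$ *if, for every data table and analyst, with probability at least $1-\beta$ the answers have a common witness and every released cell is within $E$ of its true value. Unless stated otherwise, $\beta=1/100$.*

As in [3, Section 4.3], a witness may be fractional.

**THEOREM 1.** *(Rough Version): Let $\delta\le\epsilon/T$. On tables with at most $n$ rows and any number of attributes, the least consistent error of an $(\epsilon,\delta)$-differentially private mechanism for $T$ on-line $j$-way marginals is*

$$\min\{\,n,\ T^{1-1/(2j)}/\epsilon\,\},$$

*up to factors polylogarithmic in $T$ and $1/\delta$.*

The precise statements are Theorems 3 and 4. Equivalently, about $(\epsilon n)^{2j/(2j-1)}$ marginals, and no more, can be answered to within a small constant fraction of $n$.

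**Remark:** Like the bounds of [3], our upper bound does not depend on the number of attributes. The matching lower bound uses exponentially many. Theorem 5 gives a tight version in which everything has polynomial size: the analyst asks for all $j$-way marginals of $k$ attributes, and then for one further count.

**Comparison with Earlier Work.** Bun, Steinke and Ullman [8] separate on-line from batch release without any consistency requirement, using a specially designed family of queries. As in their construction, our later queries describe a secret that the earlier answers had to protect. The on-line mechanisms of [14, 18, 19] optimize accuracy and are not required to keep a common witness. Abowd et al. [1] exhibit a cost of non-negativity in batch release. Bun et al. [6] maintain a padded synthetic data set as longitudinal data arrive, for query classes known in advance. Ullman and Vadhan [23] use probabilistically checkable proofs (PCPs) to show that computing a private witness is cryptographically hard. We borrow their use of PCPs, but our mechanisms have unlimited time and never output a witness.

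### 1.3 Key Steps

**Use the Coefficients Nobody Asked For.** The padding argument of [3] leaves the unrequested Fourier coefficients untouched. A witness is free to change them. We show that $T$ standard Gaussians, placed on any adaptively chosen sets of size at most $j$, are Fourier coefficients of a non-negative table of mass $\tilde O(T^{(j-1)/(2j)})$. Multiplying by the noise scale $\sqrt T/\epsilon$ gives the upper bound.

**Question the Witness Afterwards.** In the lower bound, a second round of two-way marginals checks that the rows of the witness lie near the true rows. The mechanism can pass only if its first-round answers already had such a witness.

**Trace from the First Round Alone.** The first-round answers then determine a good guess at some true rows, which a fingerprinting argument rules out.

## 2. NOTATION AND PRELIMINARIES

### 2.1 The Fourier Basis

Attributes take values $\pm1$. A table is a function $y:\{\pm1\}^k\to\mathbb R$, and a data table has non-negative integer entries. Put $\chi_S(z)=\prod_{a\in S}z_a$ and $\hat y(S)=\sum_z y(z)\chi_S(z)$. The *mass* of $y$ is $\hat y(\emptyset)$. Cell $c$ of the marginal on a set $A$ equals

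$$2^{-|A|}\sum_{S\subseteq A}\hat y(S)\chi_S(c).\tag{1}$$

Norms of polynomials are taken under the uniform distribution. For $f$ of degree at most $j$ and $q\ge2$, hypercontractivity [20, Chapter 9] gives

$$\|f\|_q\le(q-1)^{j/2}\|f\|_2,\qquad \|f\|_2\le e^j\|f\|_1.\tag{2}$$

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\langle\cdot,\cdot\rangle$ the entrywise inner product. We use Gaussian concentration, Dudley's bound, the Sudakov–Fernique inequality and the Johnson–Lindenstrauss lemma in their textbook forms [24].

### 2.2 The Cost of a Perturbation

Let $B$ be a family of non-empty sets of size at most $j$. For $v\in\mathbb R^B$, let $\operatorname{cost}(v)$ be the least mass of a non-negative table $y$ with $\hat y(S)=v_S$ for all $S\in B$. Cost is finite, subadditive and positively homogeneous. Every larger mass is also attainable, by adding a uniform table. Linear programming duality gives

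$$\operatorname{cost}(v)=\max\Big\{\sum_{S\in B}v_Sf_S\ :\ f=\sum_{S\in B}f_S\chi_S\le1\text{ everywhere}\Big\}.\tag{3}$$

The next two bounds are known. The first is the duality argument of [21], and the second is the sine transform of Krivine [16].

**LEMMA 1.** *(a) $\operatorname{cost}(v)\le2e^j\|v\|_2$.*

*(b) Let $j\le3$, and let $W$ be symmetric with zero diagonal. If $v_{\{a,b\}}=W_{ab}$ on the pairs in $B$, and $v$ vanishes on the rest of $B$, then $\operatorname{cost}(v)\le2\|W\|$.*

PROOF. (a) A polynomial $f$ in (3) has mean zero and is at most 1, so $\|f\|_1\le2$. Apply (2) and Cauchy–Schwarz.

(b) Scale so that $\|W\|=1/2$. The operator norm is submultiplicative under entrywise products, so the entrywise sine satisfies $\|\sin(\pi W/2)\|\le\sinh(\pi/4)<1$. Let $z$ be the sign vector of a centered Gaussian with covariance $I+\sin(\pi W/2)$. Its odd moments vanish, and $\mathbb E z_az_b=\frac2\pi\arcsin\sin(\pi W_{ab}/2)=W_{ab}$. Its law is the required table of mass 1. □

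## 3. ALGORITHMS AND THEOREMS

Let $t=2^jT$. The queries involve at most $t$ Fourier coefficients and at most $t$ attributes, which we number in order of appearance. The remaining attributes play no role.

Consider, then, the following process. At most $t$ distinct non-empty sets $S\subseteq[t]$, each of size at most $j$, arrive one at a time. Each is determined by the past, and then receives a standard Gaussian $g_S$ independent of the past. Let $B$ be the final family, and put

$$d=t^{1-1/j}.$$

In this section, $\lesssim$ hides a factor $C\log^C(t/\beta)$. "With high probability" means with failure probability at most $\beta t^{-C'}$, where the constant $C'$ is as large as our union bounds require.

**THEOREM 2.** *With probability at least $1-\beta$, $\operatorname{cost}(g)\lesssim\sqrt d$.*

**Remark:** For signed tables measured in $L_1$, the Bohnenblust–Hille inequality gives $O(\sqrt d)$ for every vector of signs [5]. Non-negative tables behave differently. If $\hat y(\{a,b\})=-1$ for all pairs among $q$ attributes, then $\sum_zy(z)(z_1+\dots+z_q)^2\ge0$ forces mass $q-1$. This is of order $t^{1/2}$, whereas $\sqrt d=t^{1/4}$ for $j=2$. So the proof must use the randomness of $g$, even though the analyst watches $g$ while choosing $B$.

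### 3.1 Orders Three and Higher

Let $j\ge3$. We split $B$ into a few pieces and realize each by a Riesz product. This creates unwanted coefficients elsewhere in $B$, which we then cancel.

**Owners and pieces.** When a set arrives, assign it to a member that currently owns the fewest sets. Call an attribute *full* once it owns at least $d$ sets. At most $t/d=t^{1/j}$ attributes ever become full. A full attribute receives a set only if all members of that set are full, and it lies in at most $\sum_{i<j}t^{i/j}\le jd$ such sets. Hence no attribute owns more than $(j+2)d$ sets.

Fix in advance $O(\log t)$ sets $R_1,R_2,\ldots\subseteq[t]$ such that, whenever $a\in S$ and $|S|\le j$, some $R_i$ meets $S$ exactly in $a$. Random sets have this property. Classify an arriving set by its size and by the first $R_i$ that meets it exactly in its owner. This gives $O(\log t)$ *pieces*, and the piece of $S$ is determined before $g_S$ is drawn.

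Fix a piece $F$, with its set $R=R_i$. Let $g^F$ equal $g$ on $F$ and zero on the rest of $B$. It suffices to show that $\operatorname{cost}(g^F)\lesssim\sqrt d$ with high probability.

**A table for one piece.** For $a\in R$, define

$$p_a=\sum_{S\in F:\ a\in S}g_S\,\chi_{S\setminus\{a\}}.$$

These polynomials depend only on attributes outside $R$. With high probability all $|g_S|\lesssim1$, and so all $\|p_a\|_2\lesssim\sqrt d$. Apply (2) with $q=\Theta(\log t)$ and Markov's inequality. We obtain $M$ with $\sqrt d\le M\lesssim\sqrt d$ such that all $\|p_a\|_2\le M$, and the set $\Omega=\{z:\max_a|p_a(z)|\le M\}$ has measure at least $1-t^{-j-1}$. The table

$$y(z)=M\,2^{-t}\,\mathbf 1_\Omega(z)\prod_{a\in R}\big(1+z_ap_a(z)/M\big)$$

is non-negative. Summing first over the attributes in $R$ gives

$$\hat y(S)=M\cdot\mathbb E_z\Big[\mathbf 1_\Omega\,\chi_{S\setminus R}\prod_{a\in S\cap R}(p_a/M)\Big].\tag{4}$$

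In particular, its mass is at most $M$. Since $|p_a|\le\sqrt t\,M$ everywhere, dropping $\mathbf 1_\Omega$ changes (4) by at most $M/\sqrt t$. Over all of $B$ this change has Euclidean norm at most $M$, so it costs $O(M)$ to correct, by Lemma 1(a).

For $V\subseteq[t]$ with $|V\cap R|=u$, consider the subfamilies $\{S_1,\dots,S_u\}\subseteq F$ whose symmetric difference is $V$. Their owners are necessarily the $u$ elements of $V\cap R$. Let $N_V$ be the number of these subfamilies, and let $X_V$ be the sum of $g_{S_1}\cdots g_{S_u}$ over them.

Without $\mathbf 1_\Omega$, expression (4) equals $M^{1-u}X_S$, where $u=|S\cap R|$. For $S\in B$ with $u\le1$, this is exactly $g^F_S$. For $u\ge2$, let $e^{(u)}\in\mathbb R^B$ equal $M^{1-u}X_S$ on the sets with $|S\cap R|=u$, and zero elsewhere. We have shown that

$$\operatorname{cost}(g^F)\le O(M)+\sum_{u=2}^j\operatorname{cost}(-e^{(u)}).\tag{5}$$

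The next lemma says that the analyst cannot align the terms of $X_V$.

**LEMMA 2.** *With high probability, $X_V^2\lesssim N_V$ for all $V$ with $|V\cap R|\le j$.*

PROOF. We show by induction on $u=|V\cap R|$ that $X_V^2\le L_uN_V$ holds at all times during the process, with $L_u\lesssim1$. For $u=0$, both $X_V$ and $N_V$ equal 1 if $V=\emptyset$ and 0 otherwise.

Let $u\ge1$. We may assume $|V|\le ju$, since otherwise both sides vanish. The two quantities change only when a set $S$ with owner in $V$ joins $F$. Then $X_V$ increases by $g_SX_{V\triangle S}$ and $N_V$ by $N_{V\triangle S}$, and $V\triangle S$ meets $R$ in $u-1$ elements.

Replace the multiplier $X_{V\triangle S}$ by zero whenever it violates the inductive bound. With high probability this changes nothing. The result is a martingale $X'$ with conditionally Gaussian increments and accumulated conditional variance $s\le L_{u-1}N_V$. For each integer $1\le\nu\le t^j$, the maximal inequality for $\exp(\lambda X'-\lambda^2s/2)$, with $\lambda=\pm\theta/\sqrt{L_{u-1}\nu}$, gives

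$$\Pr\big[\text{at some time, }N_V=\nu\text{ and }|X'|>\theta\sqrt{L_{u-1}\nu}\,\big]\le2e^{-\theta^2/2}.$$

There are polynomially many pairs $(V,\nu)$, so some $\theta\lesssim1$ suffices. □

**Cancelling the unwanted coefficients.** By Cauchy–Schwarz and (2),

$$\sum_{S\in B:\,|S\cap R|=u}N_S\ \le\ \mathbb E_z\Big[\Big(\sum_{S\in B}\chi_S\Big)\Big(\sum_{S\in F}\chi_S\Big)^u\Big]=O(t^{(u+1)/2}).$$

Lemmas 1(a) and 2 now give $\operatorname{cost}(-e^{(u)})\lesssim d^{(1-u)/2}\,t^{(u+1)/4}$. The right side is at most $\sqrt d$ when $(u+1)/(2u)\le1-1/j$. This covers every term of (5), except $u=2$ when $j=3$.

**The remaining term.** Let $j=3$, so that $d=t^{2/3}$. The sets in $F$ have equal size, so the symmetric difference of two of them has even size. Hence $e^{(2)}$ is supported on pairs $\{a,b\}\subseteq R$, where it equals $\mathbb E_z[p_ap_b]/M$.

Call $a$ *heavy* if it owns more than $t^{1/3}$ sets of $F$. There are at most $d$ heavy attributes. A pair $S$ with a member that is not heavy has $N_S\le t^{1/3}$. The part of $e^{(2)}$ on such pairs therefore has norm $\lesssim\sqrt{t\cdot t^{1/3}}/M\le\sqrt d$, and Lemma 1(a) cancels it. By Lemma 1(b), it remains to show that the Gram matrix of the heavy $p_a$ has operator norm $\lesssim d$.

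Fix a unit vector $c\in\mathbb R^R$. For $U$ disjoint from $R$, put $Y_U=\sum_ac_ag_{U\cup\{a\}}$ and $s_U=\sum_ac_a^2$, both sums being over those $a$ with $U\cup\{a\}\in F$. Then

$$s_U\le1,\qquad\sum_Us_U\le5d,\qquad\sum_UY_U^2=\Big\|\sum_ac_ap_a\Big\|_2^2.$$

For fixed reals $\lambda_U$, the martingale property gives $\mathbb E\exp\sum_U(\lambda_UY_U-\lambda_U^2s_U/2)=1$. Following the method of mixtures [11], average over independent standard Gaussian $\lambda_U$:

$$1=\mathbb E\prod_U(1+s_U)^{-1/2}\exp\frac{Y_U^2}{2(1+s_U)}\ \ge\ \mathbb E\exp\Big(\frac14\sum_UY_U^2-\frac{5d}2\Big).$$

Take a $\frac12$-net of the unit sphere on each support of size at most $d$. This uses $t^{O(d)}$ vectors in all. Markov's inequality and a union bound show that, with high probability, $\|\sum_ac_ap_a\|_2^2\lesssim d$ for every unit vector $c$ with at most $d$ non-zero entries. This bounds the Gram matrix and proves Theorem 2 for $j\ge3$.

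### 3.2 Order Two

Now $d=\sqrt t$, and we work with the dual program (3). Add an attribute $0$, and identify $\{a\}$ with $\{0,a\}$. Give fresh Gaussians to the pairs that never arrived. We obtain a symmetric matrix $G$ with zero diagonal and independent standard Gaussians above it.

Substituting $z_0z_a$ for $z_a$ turns a polynomial $f$ in (3) into a quadratic form $z^{\mathsf T}\Phi z\le1$. Here $\Phi$ is symmetric, has zero diagonal and at most $2t$ non-zero entries, and $\sum_Sg_Sf_S=\langle G,\Phi\rangle$. Charikar and Wirth [10] prove that, for matrices with zero diagonal,

$$\max\{\langle\Phi,X\rangle:X\succeq0,\ X_{aa}=1\}\le O(\log t)\max_{z\in\{\pm1\}^{t+1}}z^{\mathsf T}\Phi z.$$

By semidefinite duality, some diagonal $D$ of trace $O(\log t)$ has $D-\Phi\succeq0$. Since $\langle G,D\rangle=0$, the next lemma completes the proof of Theorem 2. It covers all supports at once, so adaptivity plays no further part.

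**LEMMA 3.** *Let $\mathcal Y$ be the set of positive semidefinite matrices on $\{0,\dots,t\}$ with trace at most 1 and at most $2t$ non-zero off-diagonal entries. With high probability, $\sup_{Y\in\mathcal Y}|\langle G,Y\rangle|\lesssim\sqrt d$.*

PROOF. Write $Y^\circ$ for the off-diagonal part of $Y$. Call an index $a$ *light* if $Y_{aa}\le1/d$ and row $a$ of $Y^\circ$ has at most $d$ non-zero entries. At most $d+2t/d=3d$ indices are not light. Let $\mathcal L$ consist of the matrices in $\mathcal Y$ whose indices are all light.

*Step 1: light matrices.* Let $\Gamma$ have independent standard Gaussian entries. We claim that

$$w:=\mathbb E\sup_{Y\in\mathcal L}|\langle\Gamma,Y^\circ\rangle|\lesssim\sqrt d.\tag{6}$$

For $p=d,2d,4d,\ldots$ up to $t^4$, let $I_p=\{a:1/(2p)<Y_{aa}\le1/p\}$, so that $|I_p|\le2p$. Entries involving any other index have magnitude at most $t^{-2}$, and together contribute $O(\max|\Gamma_{ab}|)$. Fix $p\le q$, and consider the class of all blocks $I_p\times I_q$ of the matrices $Y^\circ$. The transposed blocks are treated identically.

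The non-zero entries of such a block have the form $\langle u_a,u_b\rangle/\sqrt{pq}$, for at most $4q$ vectors in the unit ball. For $1/t\le\gamma\le1$, apply the Johnson–Lindenstrauss lemma and round the coordinates. This describes $I_p$, $I_q$ and all the inner products, to within $O(\gamma)$, in $O(q\gamma^{-2}\log^2t)$ bits. Two blocks with the same description differ in at most $4t$ entries, by $O(\gamma/\sqrt{pq})$ each. They are thus within $O(\gamma\sqrt{t/(pq)})$ in Frobenius norm. At $\gamma=1/t$ they are within $O(1)$ in entrywise $L_1$ norm.

The class has Frobenius diameter $O(\sqrt{t/(pq)})$. Dudley's chaining, stopped at $\gamma=1/t$, bounds its contribution by

$$\lesssim\ 1+\sqrt{\frac t{pq}}\int_{1/t}^1\frac{\sqrt q}{\gamma}\,\mathrm d\gamma\ \lesssim\ 1+\sqrt{t/p}\ \lesssim\ \sqrt d.$$

There are $O(\log^2t)$ classes, which proves (6). Off the diagonal, $G$ is distributed as $(\Gamma+\Gamma^{\mathsf T})/\sqrt2$. Since $\|Y\|_F\le1$, Gaussian concentration gives $\sup_{\mathcal L}|\langle G,Y\rangle|\lesssim\sqrt d$ with high probability.

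*Step 2: cross terms.* Fix a set $A$ of at most $3d$ indices. Let $Q$ be the submatrix of $G$ with rows in $A$ and columns outside $A$. Its entries are independent. Put $Z_A=\sup\|QY^{1/2}\|_F$, over those $Y\in\mathcal L$ supported outside $A$. Writing $Q_b$ for the columns of $Q$,

$$Z_A^2\le\max_b\|Q_b\|_2^2+\sup_Y|\langle Q^{\mathsf T}Q,Y^\circ\rangle|.$$

The first term has expectation $\lesssim d$. The second is a supremum of quadratic forms with no diagonal terms. By decoupling (see [15]), its expectation is at most $4\,\mathbb E\sup_Y|\langle Q',QY^\circ\rangle|$, where $Q'$ is an independent copy of $Q$.

Let $\kappa$ be the largest operator norm of a submatrix of $Q$ with at most $2d$ columns. A union bound gives $\mathbb E\kappa\lesssim\sqrt d$. Each column of $Y_1^\circ-Y_2^\circ$ has at most $2d$ non-zero entries, so

$$\|Q(Y_1^\circ-Y_2^\circ)\|_F\le\kappa\|Y_1^\circ-Y_2^\circ\|_F.$$

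Given $Q$, the Sudakov–Fernique inequality therefore bounds the expected supremum by $2\kappa w$. Hence $\mathbb EZ_A^2\lesssim d$.

Now $Z_A$ is a 1-Lipschitz function of $Q$, and there are $t^{O(d)}$ sets $A$. So with high probability $Z_A\lesssim\sqrt d$ for all of them. The same union bound gives $\|G_{A\times A}\|\lesssim\sqrt d$.

*Step 3: assembly.* Given $Y\in\mathcal Y$, let $A$ be its set of non-light indices. Let $Y'\in\mathcal L$ be its restriction to the other indices. The block $A\times A$ contributes at most $\|G_{A\times A}\|$ to $|\langle G,Y\rangle|$, and Step 1 bounds the contribution of $Y'$. If $Y$ is the Gram matrix of vectors $u_a$, each of the two cross blocks contributes

$$\Big|\sum_{a\in A}\Big\langle u_a,\sum_{b\notin A}G_{ab}u_b\Big\rangle\Big|\le\sqrt{\operatorname{tr}Y}\;\|QY'^{1/2}\|_F\le Z_A.\qquad\square$$

### 3.3 Algorithmic Recap

The mechanism is that of [3, Section 4.3], with Gaussian noise and much less padding. Let $\sigma=4\sqrt{t\ln(1/\delta)}/\epsilon$, and let $K=C\sqrt d\,\log^C(t/\beta)$ for a large constant $C$.

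**OnLineMarginals**$(x,T)$:

1. Store $\phi_\emptyset=\hat x(\emptyset)+\sigma g_\emptyset+2\sigma K$, where $g_\emptyset$ is a standard Gaussian.
2. On a query $A$, store $\phi_S=\hat x(S)+\sigma g_S$, with a fresh standard Gaussian $g_S$, for each $S\subseteq A$ not yet seen.
3. Answer by formula (1), with $\phi_S$ in place of $\hat y(S)$. Return to step 2.

**THEOREM 3.** ***OnLineMarginals*** *is $(\epsilon,\delta)$-differentially private. Against any analyst, with probability at least $1-\beta$, its answers are the marginals of $x+y$ for a non-negative table $y$ of mass at most*

$$3\sigma K=T^{1-1/(2j)}\cdot\log^{O(1)}(T/\beta)\cdot\sqrt{\log(1/\delta)}\,/\,\epsilon.$$

*In particular, the answers are consistent, and each has $L_1$ error at most this amount.*

PROOF. The mechanism makes at most $t$ adaptive Gaussian measurements of sensitivity 1. By [7] it is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private with $\rho=t/(2\sigma^2)$, and the first parameter is at most $\epsilon$.

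By Theorem 2 and a Gaussian tail bound, with probability at least $1-\beta$ both $\operatorname{cost}(g)\le K$ and $|g_\emptyset|\le K$. The added mass $\sigma g_\emptyset+2\sigma K$ then lies between $\operatorname{cost}(\sigma g)$ and $3\sigma K$. So a non-negative table of exactly this mass realizes the noise. □

Each query takes one pass over the data. The witness is never computed.

## 4. THE LOWER BOUND

**THEOREM 4.** *There are constants $\alpha,c,C>0$ with the following property. Let $h$ be a large power of two, $b=\lfloor c\sqrt{h/\ln h}\rfloor$, and $1\le\mu\le1/\epsilon$ an integer. Let $T\ge h^j\log^Ch$ and $\delta\le\epsilon/h^j$, and put*

$$n=\mu\,b\,h^{j-1}.$$

*Then no $(\epsilon,\delta)$-differentially private mechanism for $T$ on-line $j$-way marginals has consistent error $\alpha n$ on tables with at most $n$ rows and $2^T$ attributes. This holds even if the queries are fixed in advance and presented in two rounds.*

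Taking $h$ and $\mu$ as large as the numbers of queries and rows allow gives the lower bound in Theorem 1. The upper bound is the better of Theorem 3 and answering zero everywhere.

### 4.1 The Hard Tables

The first $jh$ attributes form $j$ blocks $z^{(1)},\dots,z^{(j)}$ of length $h$. Let $\Delta(z,z')$ be the fraction of these attributes on which two rows differ. Let $H$ be the $h\times h$ Sylvester–Hadamard matrix.

The population has one group for each $a\in[h]^{j-1}$. The first $j-1$ blocks of its rows hold the *tag* $u_a=(H_{a_1},\dots,H_{a_{j-1}})$. The last block holds a noisy copy of a secret *center* $r_a\in\{\pm1\}^h$. Combining tags with fingerprinting data follows [9], and the use of rows close to a common center follows [22].

Put $C_0=4j^2$ and $\eta=1/(32C_0^2)$. For each group $a$ and column $l\in[h]$, independently draw $\theta_{al}$ with density $\frac\eta2e^{-\eta|\theta|}$. Set $r_{al}=\operatorname{sign}\theta_{al}$ and $p_{al}=\tanh\theta_{al}$. Given these, draw $\xi_{a1},\dots,\xi_{ab}\in\{\pm1\}^h$ with independent entries and mean $p_a$. The data table holds $\mu$ copies of each row $(u_a,\xi_{ai})$.

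The array $r$ is uniformly random. An entry of $\xi_{ai}$ differs from its center with probability at most $\mathbb Ee^{-2|\theta|}\le\eta/2$, independently across columns. So with probability $1-o(1)$, every row lies in

$$Z_r=\{(u_a,v):a\in[h]^{j-1},\ v\text{ differs from }r_a\text{ in at most }\eta h\text{ places}\}.$$

We compare witnesses using the polynomial

$$f_r(z)=\sum_a\frac{\langle r_a,z^{(j)}\rangle}h\prod_{i<j}\frac{\langle H_{a_i},z^{(i)}\rangle}h.$$

Each of its monomials has one attribute from each block, and $f_r(u_a,v)=\langle r_a,v\rangle/h$. Call $r$ *good* if $|f_r(z)-f_r(z')|\le C_0\sqrt{\Delta(z,z')}$ for all $z,z'$.

**LEMMA 4.** *The array $r$ is good with probability $1-o(1)$.*

PROOF. We have $f_r(z)=\langle r,\psi(z)\rangle/\sqrt h$, where $\psi(z)$ is the tensor product of the unit vectors $Hz^{(i)}/h$, for $i<j$, and $z^{(j)}/\sqrt h$. Passing from $z$ to $z'$ moves each factor by at most $2\sqrt{j\Delta}$. Hence $\|\psi(z)-\psi(z')\|_2^2\le4j^3\Delta$. By Hoeffding's inequality, a given pair fails with probability at most $2\exp(-C_0^2h/(8j^3))=2e^{-2jh}$. There are $4^{jh}$ pairs. □

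### 4.2 Testing a Witness with Two-Way Marginals

We use the quasi-linear assignment tester of Dinur [12], which builds on [4]. It provides a constant $q$ with the following property. If a circuit of size $s$ accepts a non-empty set $Z$, then there are $s\log^{O(1)}s$ constraints, each on at most $q$ input or auxiliary bits, such that:

- every input in $Z$ extends to an assignment that satisfies all the constraints;
- every assignment whose input is at relative distance $\Delta$ from $Z$ violates an $\Omega(\Delta)$ fraction of them.

**LEMMA 5.** *For each $r$ there are $h^j\log^{O(1)}h$ auxiliary attributes, a setting of them for each $z\in Z_r$, and a list $\mathcal Q_r$ of $h^j\log^{O(1)}h$ two-way marginals with the following property. Let $x$ consist of rows of $Z_r$ with their settings. If $y\ge0$ is within $E$ of $x$ on every cell of $\mathcal Q_r$, then*

$$\sum_zy(z)\,\Delta(z,Z_r)=O(E).\tag{7}$$

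PROOF. A circuit of size $O(h^j\log h)$ recognizes $Z_r$: it decodes and checks the tag, looks up $r_a$, and counts disagreements. Apply the tester, and make its auxiliary bits attributes. For each constraint and each local assignment $\omega$ that satisfies it, add an indicator attribute, which is $+1$ exactly when the bits of the constraint equal $\omega$. Let $\mathcal Q_r$ pair each indicator with each bit of its constraint.

Fix a constraint, and let $n_\omega$ be the number of rows of $x$ on which its bits equal $\omega$. These numbers sum to the mass of $x$. In $y$, the indicator of $\omega$ is $+1$ on mass at least $n_\omega-2E$. For each bit, the cell in which the indicator is $+1$ and the bit disagrees with $\omega$ is empty in $x$, so it has mass at most $E$ in $y$. Thus $y$ gives the assignment $\omega$ mass at least $n_\omega-(q+2)E$.

The masses of $x$ and $y$ differ by at most $4E$. Summing over the at most $2^q$ values of $\omega$ shows that $y$ violates the constraint on mass $O(E)$. Averaging over the constraints gives (7). □

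We give every row the auxiliary attributes for *every* array $r'$, with a fixed default value when the row is not in $Z_{r'}$. This makes at most $2^T$ attributes. Each row is a fixed function of its first $jh$ attributes, so the data depend on $\theta$ only through $\xi$.

### 4.3 The Attack

PROOF OF THEOREM 4. Suppose a private mechanism has consistent error $E=\alpha n$. The analyst first asks the $h^j$ marginals with one attribute in each block, and then asks $\mathcal Q_r$. Let $\tau$ be the first-round answers. The first-round queries do not depend on $r$, so $\tau$ is an $(\epsilon,\delta)$-differentially private function of the data alone.

*Guessing a center.* Say that $r$ *fits* $\tau$ if $r$ is good and $\tau$ has a witness of positive mass whose rows lie at average distance at most $2\eta$ from the set $\{(u_a,r_a)\}_a$. Suppose the mechanism succeeds and all true rows lie in $Z_r$. The common witness has mass at least $n-4E$, and by (7) its average distance is at most $\eta+O(\alpha)$. For small $\alpha$, the true $r$ therefore fits $\tau$ with probability at least $0.98$.

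For each fitting pair $(r,\tau)$, fix such a witness. Moving each of its rows to a nearest point $(u_a,r_a)$ and normalizing defines a distribution $\pi_{r,\tau}$ on groups.

Suppose $r$ and $r'$ both fit $\tau$. The average of $f_r$ is determined by $\tau$, so it is the same under their two witnesses. By goodness and Jensen's inequality, moving the rows changes either average by at most $C_0\sqrt{2\eta}=1/4$. Since $f_r(u_a,r_a)=1$,

$$\mathbb E_{a\sim\pi_{r',\tau}}\langle r_a,r'_a\rangle/h\ \ge\ 1/2.$$

An attacker who sees only $\tau$ proceeds as follows. She draws $r'$ from the conditional distribution of $r$ given $\tau$. She then draws a group $A$ from $\pi_{r',\tau}$, or picks any group if $r'$ does not fit, and outputs $A$ and $v=r'_A$. The pairs $(r,\tau)$ and $(r',\tau)$ have the same distribution, so both fit with probability at least $0.96$. Consequently

$$\mathbb E\langle v,r_A\rangle\ge(0.48-0.04)h\ge0.4h.\tag{8}$$

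*The guess correlates with the rows.* We use a fingerprinting identity in the style of [13]. For a bounded randomized function $V$ of the data, differentiating the likelihood gives

$$\frac{\partial}{\partial\theta_{al}}\mathbb E[V\mid\theta]=\mathbb E\Big[V\sum_{i\le b}(\xi_{ail}-p_{al})\ \Big|\ \theta\Big].$$

Integrating by parts against the density of $\theta_{al}$ shows that the left side has expectation $\eta\,\mathbb E[Vr_{al}]$. Take $V=v_l\mathbf 1[A=a]$, and sum over $a$ and $l$. With $W_{ai}=\langle v,\xi_{ai}-p_a\rangle$, inequality (8) gives

$$\mathbb E\sum_{i\le b}W_{Ai}=\eta\,\mathbb E\langle v,r_A\rangle\ge0.4\,\eta h.\tag{9}$$

*Privacy forbids this correlation.* Fix $(a,i)$, and let $\lambda=\sqrt{2jh\ln h}$. Run the same attacker after deleting the $\mu$ copies of row $(a,i)$. Given $\theta$, her output is then independent of $\xi_{ai}$, so Hoeffding's inequality gives $\Pr[W_{ai}>\lambda]\le h^{-j}$. Apply group privacy for each fixed $\theta$ and $\xi$. In the real experiment,

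$$\Pr[W_{ai}>\lambda]\le e^{\mu\epsilon}(h^{-j}+\mu\delta)\le6h^{-j}.$$

There are $bh^{j-1}$ pairs $(a,i)$, so some $W_{ai}$ exceeds $\lambda$ with probability at most $6b/h$. Also $W_{ai}\le2h$ always. The left side of (9) is therefore at most

$$b\lambda+2hb\cdot\frac{6b}h\ \le\ c\sqrt{2j}\,h+o(h).$$

For small $c$ this contradicts (9). □

## 5. ALTERNATE SETTINGS

### 5.1 One Late Count

The auxiliary attributes served only to express the test for $Z_r$ through marginals. They disappear if the analyst may ask how many rows satisfy one arbitrary predicate. The witness must then reproduce this count as well, and the count must also be accurate.

**THEOREM 5.** *Suppose the analyst asks all $j$-way marginals of $k$ attributes, and then one count. For $\delta\le\epsilon/k^j$, the least consistent error on tables with at most $n$ rows is $\min\{n,\,k^{j-1/2}/\epsilon\}$, up to factors polylogarithmic in $k$ and $1/\delta$.*

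PROOF. For the lower bound, take $h\le k/j$, and replace $\mathcal Q_r$ by the count of rows outside $Z_r$. When all true rows lie in $Z_r$ this count is zero, so (7) is immediate. The rest of Section 4 is unchanged.

For the upper bound, answer the marginals by Theorem 3, with $T\le k^j$ and privacy parameter $\epsilon/2$. If the answers have no witness, give an arbitrary count. Otherwise the values of the count over all witnesses form a compact interval $I$, determined by the transcript. For $v\in I$, let $D(v)$ be the least $L_1$ distance from $x$ to a witness with count $v$. The function $D$ is convex, and changes by at most 1 when a row is added to $x$. With probability at least $1-\beta$, its minimum $D(v_0)$ is at most $3\sigma K$.

Draw $v\in I$ with density proportional to $e^{-\varphi(v)}$, where $\varphi=\epsilon(D-D(v_0))/4$. If $I$ is a single point, return that point. This is the exponential mechanism with a distance score [17, 2], so it is $\epsilon/2$-differentially private. Convexity gives $\varphi((v+v_0)/2)\le\varphi(v)/2$, and hence $\int_Ie^{-\varphi/2}\le2\int_Ie^{-\varphi}$. That is, $\mathbb Ee^{\varphi/2}\le2$. The error of the count is at most $D(v)$, which exceeds $D(v_0)+O(\log(1/\beta)/\epsilon)$ with probability at most $\beta$. Take $\beta=1/200$. □

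If the count is announced together with the marginals, then $\tilde O(\sqrt k/\epsilon)$ rows suffice for error $\alpha n$, by [14] followed by the projection of [3]. Delaying that one query raises the requirement to about $k^{j-1/2}/\epsilon$ rows.

### 5.2 Pure Differential Privacy

Theorem 2 also reduces the padding of order $T^2/\epsilon$ in the original setting of [3].

**COROLLARY 1.** *There is an efficient $(\epsilon,0)$-differentially private on-line mechanism with consistent error $T^{3/2-1/(2j)}\log^{O(1)}(T/\beta)/\epsilon$.*

PROOF. Use Laplace noise of scale $t/\epsilon$. A standard Laplace variable can be written as $\sqrt{2W}g$, with $W$ a standard exponential and $g$ an independent standard Gaussian. With high probability every $W$ is at most some $L\lesssim1$. Let $g'$ be a further independent standard Gaussian. Put $g^\pm=\sqrt{W/L}\,g\pm\sqrt{1-W/L}\,g'$ if $W\le L$, and $g^\pm=g$ otherwise. Each of $g^+$ and $g^-$ is a standard Gaussian independent of the past. When $W\le L$, the Laplace variable equals $\sqrt{L/2}\,(g^++g^-)$. Applying Theorem 2 to $g^+$ and to $g^-$ shows that padding $\lesssim t\sqrt d/\epsilon$ suffices. □

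## 6. CONCLUSIONS

Consistency costs a factor of at most two when marginals are released together, and a factor of about $T^{(j-1)/(2j)}$ when they are released in sequence. The whole price is due to non-negativity, since Fourier noise gives signed tables on-line at no extra cost. Gaussian Fourier noise with the right amount of uniform padding is optimal, up to logarithmic factors, among all mechanisms.

Three questions remain open. Our witnesses are fractional, and we have not shown that the same error is attainable with integral ones, although the lower bound applies to them. We have no lower bound matching Corollary 1. Finally, we have not determined the price when the analyst asks only marginals and the number of attributes is polynomial in $T$.
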